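\documentclass[letterpaper,journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\def\OPT{{\rm OPT}}
\def\SC{{\rm SC}}
\def\LP{{\rm LP}}
\def\DP{{\rm DP}}
\def\pLP{p_{\rm LP}}
\def\Ss{{\cal S}}
\def\Xs{{\cal X}}
\def\Ys{{\cal Y}}
\def\Sh{\widehat{\cal S}}
\def\sh{\widehat s}
\def\E{\mathbb{E}}
\def\I{\mathbb{I}}

\title{Bilinear Converses for Finite Blocklength Lossy Joint Source-Channel Coding and the Worst-Case Gap of the Linear Programming Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Jose and Kulkarni derived converses for finite blocklength lossy joint source-channel coding from a linear programming (LP) relaxation. For finite alphabets and any loss criterion, we give a converse that is never weaker than the optimal value of this LP. It admits a bilinear term in the main constraint of the dual program and charges for that term through a moment inequality. For the excess distortion criterion, we determine how large the improvement can be. Consider the instances in which one of the four alphabets has at most $M$ letters, or in which the LP bound on the success probability is at least $1/M$. On some of them, the new bound on the success probability is smaller than the LP bound by a factor $(1-o(1))\ln M/\ln\ln M$ as $M\to\infty$. On all of them, a greedy code comes within a factor $(1+o(1))\ln M/\ln\ln M$ of the LP bound. Hence, to leading order, no converse has a larger worst-case gain. In particular the gap of the relaxation is unbounded, unlike in channel coding or source coding alone. We also show that, in the worst case over these instances, $\log_2\ln M+O(1)$ additional noiseless bits are necessary and sufficient to attain any fixed fraction, less than one, of the LP bound. The extremal instances are specially constructed and are not stationary memoryless pairs with a separable distortion measure.
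\end{abstract}

\begin{IEEEkeywords}
Converses, lossy joint source-channel coding, finite blocklength regime, linear programming relaxation, integrality gap, greedy codes.
\end{IEEEkeywords}

\section{Introduction}
Let $\Ss,\Xs,\Ys,\Sh$ be finite sets. A source letter $S\sim P_S$ is encoded as $X=f(S)$, a channel $P_{Y|X}$ produces $Y$, and a decoder outputs $\widehat S=g(Y)$. Given a real-valued loss function $\kappa$, the best code solves
\[
\SC\qquad \min_{f,g}\ \E[\kappa(S,X,Y,\widehat S)].
\]
Any finite blocklength is covered by taking product sets as alphabets. Under the \emph{excess distortion criterion}, $\kappa=\I\{d(s,\sh)>{\bf d}\}$ for a distortion measure $d$ and a level ${\bf d}$. A \emph{converse} is a lower bound on the optimal value $\OPT(\SC)$.

Jose and Kulkarni~\cite{JK} relaxed SC to a linear program LP with dual DP, so that
\begin{equation}\label{eq:JK}
\OPT(\SC)\ge\OPT(\LP)=\OPT(\DP).
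\end{equation}
Their main converses \cite[Theorems V.3 and V.8]{JK} are objective values of feasible points of DP, and they sharpen the tilted information bounds of Kostina and Verd\'u~\cite{KV}. For channel coding, LP is the non-signaling program that Matthews~\cite{Mat} identified with the converse of Polyanskiy, Poor and Verd\'u~\cite{PPV}. Every bound obtained by choosing a point of DP is limited by $\OPT(\LP)$. One would therefore like to know how to pass this limit, and how much there is to gain by doing so.

When only the source or only the channel is nontrivial, there is little to gain in the success probability. Barman and Fawzi~\cite{BF} proved that an optimal channel code attains a fraction $1-1/e$ of the LP value. Lossy source coding under excess distortion is the maximum coverage problem, for which the same fraction is classical (see~\cite{NWF}). For the joint problem, Dhingra and Kulkarni~\cite{DK} recently showed that the relaxation is exact for probabilistically matched pairs. Hypothesis testing identities give the exact error of a fixed lossless code~\cite{VV}, also with list decoding~\cite{EF}, but leave the optimization over encoders to be done. Li and Anantharam~\cite{LA} gave a one-shot achievability bound for the lossy problem. We know of no earlier determination of the worst-case gap in \eqref{eq:JK} under excess distortion.

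\subsection{Main Results}
We state bounds in terms of $1-\E[\kappa]$, which under excess distortion is the success probability. Put $p_1=1-\OPT(\SC)$ and $\pLP=1-\OPT(\LP)$, so that \eqref{eq:JK} reads $p_1\le\pLP$.

Our first result, Theorem~\ref{thm:converse}, is a bound $\bar p_1$ such that
\[
p_1\le\bar p_1\le\pLP
\]
for every source, channel and loss function on finite alphabets. It thus implies \eqref{eq:JK} and the point-to-point converses derived from it.

The remaining results concern excess distortion. Let ${\cal I}(M)$ be the class of instances with $\pLP>0$ and
\begin{equation}\label{eq:size}
\min\{|\Ss|,|\Xs|,|\Ys|,|\Sh|,1/\pLP\}\le M .
\end{equation}
Let $h_1$ be the success probability of the greedy code of Section~\ref{sec:greedy}. Our main theorem, Theorem~\ref{thm:main}, shows that the suprema over ${\cal I}(M)$ of the three ratios
\[
\frac{\pLP}{\bar p_1}\le\frac{\pLP}{p_1}\le\frac{\pLP}{h_1}
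\]
are all equal to
\[
(1+o(1))\frac{\ln M}{\ln\ln M}\qquad(M\to\infty).
\]
So the new converse improves on the best point of DP by an unbounded factor, and no converse can improve on it by more in the worst case, including the leading constant. The gain is also visible at small error probabilities: there are instances on which LP gives an error bound close to $\delta^2$, while the new converse gives about $\delta$ (Example~\ref{ex:delta}).

The main theorem is proved more generally for codes helped by a noiseless link with $J$ letters. This measures the gap in bits. One consequence is that $O(\log(2/\delta))$ extra bits bring the excess distortion probability within $\delta$ of $\OPT(\LP)$, for every source and channel on finite alphabets and at every blocklength (Corollary~\ref{cor:bits}).

\subsection{The Bilinear Certificate}
A point of DP bounds the payoff by the sum of a function that ignores $\sh$ and a function that ignores $x$. We add a third term, a sum of products of a source function and a channel function. Bessel's inequality limits how many reproduction letters can be strongly correlated with the cells of one encoder. A moment inequality then limits what the decoder gains by choosing among them.

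Several ingredients have precedents. With second moments, our estimate is of the same kind as the singular value bounds on Bell expressions~\cite{EKB} and the Fourier bound of Heilman and Tamuz~\cite{HT} for Levine's hat puzzle~\cite{Hat}. Each layer of our extremal instance is a rescaled, biased form of that puzzle. Our moment estimate is of Rosenthal type~\cite{Ros}. Greedy channel codes were analyzed in~\cite{BF}, fitting a dual point to a greedy solution is familiar from set cover~\cite{Chv}, and unequal protection of source classes appears in~\cite{Csi,WIK}. Apart from LP duality and standard inequalities, everything we use is proved below.

\subsection{Outline}
Section~\ref{sec:prelim} recalls the relaxation and its dual. Section~\ref{sec:converse} proves the new converse, and Section~\ref{sec:example} applies it to a family of layered instances. Section~\ref{sec:gap} analyzes the greedy code and proves the main theorem. Section~\ref{sec:conclusion} concludes. Two estimates are deferred to the appendices.

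\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
All alphabets are finite. We write $[n]=\{1,\dots,n\}$ and $\alpha_+=\max\{\alpha,0\}$, and $\I\{\cdot\}$ is an indicator. We abbreviate $P_S(s)$ to $P(s)$ and $P_{Y|X}(y|x)$ to $P(y|x)$. We put $z=(s,x,y,\sh)$ and $u=1-\kappa$. Under excess distortion, $u=u(s,\sh)$ is the indicator that $s$ belongs to
\[
{\cal B}(\sh)=\{s:d(s,\sh)\le{\bf d}\}.
\]

A \emph{code with a $J$-ary link} has an encoder $s\mapsto(f(s),f'(s))\in\Xs\times[J]$ and a decoder $g:\Ys\times[J]\to\Sh$. The letter $f(S)$ passes through the channel, and $f'(S)$ reaches the decoder without noise. Let $p_J$ be the largest value of $\E[u]$ over such codes. Since $\E[u]$ is linear in the law of the code, randomization does not increase $p_J$. The quantity $\pLP$ always refers to the problem without a link.

\subsection{The relaxation and its dual}
The variables of LP are kernels $Q_{X|S}$ and $Q_{\widehat S|Y}$ and a function $W(z)\ge0$. For each $(s,y)$, the function $W(s,\cdot,y,\cdot)$ must be a coupling of $Q_{X|S}(\cdot|s)$ and $Q_{\widehat S|Y}(\cdot|y)$. In~\cite{JK} one also imposes
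\begin{equation}\label{eq:mc}
Q_{X|S}(x|s)+Q_{\widehat S|Y}(\sh|y)-W(z)\le1 .
\end{equation}
Then $\pLP$ is the maximum of $\sum_zP(s)P(y|x)u(z)W(z)$. For real functions $a(s,x,y)$ and $b(s,\sh,y)$, define
\begin{align*}
A(a)&=\sum_s\max_x\sum_ya(s,x,y),\\
B(b)&=\sum_y\max_{\sh}\sum_sb(s,\sh,y).
\end{align*}

\begin{lemma}\label{lem:dual}
$\pLP$ is the minimum of $A(a)+B(b)$ subject to
\begin{equation}\label{eq:D}
P(s)P(y|x)u(z)\le a(s,x,y)+b(s,\sh,y)\quad\forall z.
\end{equation}
\end{lemma}
\begin{IEEEproof}
The left side of \eqref{eq:mc} is the probability of a union of two events under the coupling, so \eqref{eq:mc} is redundant. Drop it, attach multipliers $a$ and $b$ to the two marginal constraints on $W$, and apply LP duality. In the notation of~\cite{JK}, $a=P_SP_{Y|X}-\lambda^b$, $b=-\lambda^a$, and \eqref{eq:D} is their constraint (D3).
\end{IEEEproof}

\section{A Converse with a Bilinear Term}\label{sec:converse}
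We first define the term to be added to \eqref{eq:D} and its price.

\begin{definition}\label{def:term}
A \emph{bilinear term} consists of probability distributions $\bar P_S$ on $\Ss$ and $\bar P_Y$ on $\Ys$, real functions $\phi_k(s,\sh)$ and $\psi_k(x,y)$ for $k\in[r]$, and a number $q\ge2$. Write $\bar\E$ for expectation under $\bar P_S$ or $\bar P_Y$. The term determines the following constants.
\begin{enumerate}
\item $\sigma^2$ is the largest eigenvalue of the Gram matrix of the functions $\phi_k(\cdot,\sh)$, $(k,\sh)\in[r]\times\Sh$, in $L^2(\bar P_S)$.
\item $\eta_k=\max_{\sh}\max_{{\cal A}\subseteq\Ss}\big|\bar\E[\phi_k(S,\sh)\I\{S\in{\cal A}\}]\big|$.
\item Let ${\cal C}$ be the set of $c:[r]\times\Xs\to\mathbb R$ such that $|\sum_{x\in{\cal A}}c(k,x)|\le\eta_k$ for all $k$ and all ${\cal A}\subseteq\Xs$. Then $\Psi_q$ is the least nonnegative constant for which
\begin{equation}\label{eq:Psi}
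\bar\E\Big|\sum_{k,x}c(k,x)\psi_k(x,Y)\Big|^q\le\Psi_q\|c\|_2^2\quad\forall c\in{\cal C}.
\end{equation}
\end{enumerate}
\end{definition}
The constant $\Psi_q$ is finite because ${\cal C}$ is bounded and $q\ge2$. None of these constants involves a code.

\begin{theorem}[Bilinear converse]\label{thm:converse}
Consider any source, channel and loss function. Suppose that $a$, $b$ and a bilinear term satisfy, for all $z$,
\begin{multline}\label{eq:BD}
P(s)P(y|x)u(z)\le a(s,x,y)+b(s,\sh,y)\\
+\bar P_S(s)\bar P_Y(y)\sum_{k}\phi_k(s,\sh)\psi_k(x,y).
\end{multline}
Then
\begin{equation}\label{eq:conv1}
\OPT(\SC)\ge1-A(a)-B(b)-(\sigma^2\Psi_q)^{1/q}.
\end{equation}
If also $b\ge0$, then for every $J\ge1$,
\begin{equation}\label{eq:convJ}
p_J\le A(a)+JB(b)+J^{1-1/q}(\sigma^2\Psi_q)^{1/q}.
\end{equation}
The supremum of the right side of \eqref{eq:conv1} over all such choices is at least $\OPT(\DP)$.
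\end{theorem}
\begin{IEEEproof}
Fix a code $(f,f',g)$ with a $J$-ary link. In \eqref{eq:BD}, set $x=f(s)$ and $\sh=g(y,f'(s))$, and sum over $s$ and $y$. The left side gives $\E[u]$. The terms $a$ give at most $A(a)$. The terms $b$ give
\[
\sum_y\sum_{j\in[J]}\ \sum_{s:f'(s)=j}b(s,g(y,j),y).
\]
This is at most $B(b)$ if $J=1$, and at most $JB(b)$ if $b\ge0$.

To bound the third sum, define
\begin{align*}
c_{j,\sh}(k,x)&=\bar\E\big[\phi_k(S,\sh)\I\{f(S)=x,f'(S)=j\}\big],\\
Z_{j,\sh}(y)&=\sum_{k,x}c_{j,\sh}(k,x)\psi_k(x,y).
\end{align*}
The third sum equals $\sum_j\bar\E[Z_{j,g(Y,j)}(Y)]$. Each $c_{j,\sh}$ lies in ${\cal C}$ by the definition of $\eta_k$. By the definition of $\sigma^2$, every function $F$ on $\Ss$ satisfies
\[
\sum_{k,\sh}\big(\bar\E[\phi_k(S,\sh)F(S)]\big)^2\le\sigma^2\,\bar\E[F(S)^2].
\]
Apply this to the indicators of the sets $\{f=x,f'=j\}$, which partition $\Ss$, and add the results. We obtain
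\begin{equation}\label{eq:bessel}
\sum_{j,\sh}\|c_{j,\sh}\|_2^2\le\sigma^2 .
\end{equation}
Therefore
\begin{align*}
\sum_j\bar\E[Z_{j,g(Y,j)}(Y)]
&\stackrel{(a)}{\le}\sum_j\Big(\sum_{\sh}\bar\E|Z_{j,\sh}|^q\Big)^{1/q}\\
&\stackrel{(b)}{\le}J^{1-1/q}\Big(\sum_{j,\sh}\bar\E|Z_{j,\sh}|^q\Big)^{1/q}\\
&\stackrel{(c)}{\le}J^{1-1/q}(\sigma^2\Psi_q)^{1/q}.
\end{align*}
Here $(a)$ bounds one coordinate by the $\ell^q$ norm and uses Jensen's inequality, $(b)$ is H\"older's inequality, and $(c)$ follows from \eqref{eq:Psi} and \eqref{eq:bessel}. This proves \eqref{eq:conv1} and \eqref{eq:convJ}. For the last claim, take $\phi\equiv0$ and use Lemma~\ref{lem:dual}.
\end{IEEEproof}

Let $\bar p_J$ be the infimum of the right side of \eqref{eq:convJ} over all choices satisfying \eqref{eq:BD}, with $b\ge0$ required when $J>1$. Then
\begin{equation}\label{eq:chain}
p_J\le\bar p_J,\qquad\bar p_1\le\pLP .
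\end{equation}

\begin{remark}[Evaluating the bound]
For $q=2$, the constant $\Psi_2$ is at most the largest eigenvalue of the Gram matrix of the functions $\psi_k(x,\cdot)$ in $L^2(\bar P_Y)$. Two eigenvalue computations then give a valid bound. Our sharp results use large $q$, for which we estimate $\Psi_q$ analytically. We do not claim that $\bar p_J$ can be computed efficiently.
\end{remark}

\section{Layered Sources and Channels: An Illustrative Example}\label{sec:example}
Fix positive integers $n$ and $L$, numbers $t\in(0,1)$ and $T>1$, and probability vectors $\mu,\pi$ on $[L]$ with positive entries. Put $t_l=tT^{1-l}$. The indices $k$ and $l$ below range over $[L]$.

The source letter is $s=(k,v)$. The \emph{class} $k$ has law $\mu$, and given $k$, the vector $v\in\{0,1\}^n$ has independent Bernoulli$(t_k)$ entries. The decoder must name a position at which $v$ has a one. That is, $\Sh=[n]$, $d(s,\sh)=1-v_{\sh}$ and ${\bf d}=0$, so that $u=v_{\sh}$.

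The channel has $\Xs=[n]$ and $\Ys=\{0,1\}^{L\times n}$. Let $\bar P_Y$ be the law of an array with independent entries, those in row $l$ being Bernoulli$(t_l)$. On input $x$, the channel draws an array from $\bar P_Y$, independently draws a row $l\sim\pi$, and sets entry $(l,x)$ to one. Hence
\begin{equation}\label{eq:channel}
P(y|x)=\bar P_Y(y)\sum_l\frac{\pi_l}{t_l}\,y_{lx}.
\end{equation}
This is pulse-position modulation over a binary-input memoryless channel.

Row $l$ can carry about $1/t_l$ messages, and class $k$ needs about $1/t_k$ codewords. The next result shows that LP collects all the borderline cases $k=l$, whereas a code without a link collects essentially one of them. For $k\ge l$ write
\[
\theta_{kl}=\mu_k\pi_l\,t_k/t_l=\mu_k\pi_lT^{l-k}.
\]

\begin{proposition}\label{prop:layer}
The layered instance satisfies
\begin{equation}\label{eq:lpl}
\pLP\ge\Big(1-\frac1{T-1}-\frac3{\sqrt{nt_L}}\Big)\sum_{k\le l}\mu_k\pi_l .
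\end{equation}
Let $\Delta\ge0$ be an integer, let $q\ge2$ be an even integer with $2Ltq^q\le1$, and put $G=\max_l\sum_{k:\,l\le k\le l+\Delta}\theta_{kl}$. Then for all $J\ge1$,
\begin{multline}\label{eq:bcl}
\bar p_J\le\sum_{k<l}\mu_k\pi_l+J\sum_{k>l+\Delta}\theta_{kl}\\
+JG\Big(Lt+(2L^2T^\Delta)^{1/q}\Big).
\end{multline}
\end{proposition}
\begin{IEEEproof}
The bound \eqref{eq:lpl} is proved in Appendix~\ref{app:lp}. For \eqref{eq:bcl} we construct a point satisfying \eqref{eq:BD}. Let $s=(k,v)$ and ${\cal N}_k=\{l:k-\Delta\le l\le k\}$. By \eqref{eq:channel}, the left side of \eqref{eq:BD} is
\[
P(s)\bar P_Y(y)\sum_l\frac{\pi_l}{t_l}\,y_{lx}v_{\sh}.
\]
For $l>k$ we use $y_{lx}v_{\sh}\le y_{lx}$. For $l<k-\Delta$ we use $y_{lx}v_{\sh}\le v_{\sh}$. For $l\in{\cal N}_k$ we use the identity
\[
y_{lx}v_{\sh}=t_k(y_{lx}-t_l)+t_lv_{\sh}+(v_{\sh}-t_k)(y_{lx}-t_l).
\]
It follows that \eqref{eq:BD} holds with $r=L$, $\bar P_S(k,v)=P(k,v)/(L\mu_k)$, and
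\begin{align*}
\frac{a(s,x,y)}{P(s)\bar P_Y(y)}&=\sum_{l>k}\frac{\pi_l}{t_l}y_{lx}+\sum_{l\in{\cal N}_k}\frac{\pi_lt_k}{t_l}(y_{lx}-t_l),\\
\frac{b(s,\sh,y)}{P(s)\bar P_Y(y)}&=v_{\sh}\Big(\sum_{l<k-\Delta}\frac{\pi_l}{t_l}+\sum_{l\in{\cal N}_k}\pi_l\Big),\\
\phi_k((k',v),\sh)&=\sqrt{L/t_k}\,(v_{\sh}-t_k)\,\I\{k'=k\},\\
\psi_k(x,y)&=\sqrt{L/t_k}\sum_{l\in{\cal N}_k}\theta_{kl}(y_{lx}-t_l).
\end{align*}
Note that $b\ge0$. Since $\bar\E[Y_{lx}]=t_l$, and $v_{\sh}$ has mean $t_k$ in class $k$,
\begin{align*}
A(a)&=\sum_{k<l}\mu_k\pi_l,\\
B(b)&=\sum_{k>l+\Delta}\theta_{kl}+\sum_k\sum_{l\in{\cal N}_k}\theta_{kl}t_l
\le\sum_{k>l+\Delta}\theta_{kl}+LtG .
\end{align*}
The functions $\phi_k(\cdot,\sh)$ are orthogonal in $L^2(\bar P_S)$ and have squared norms $1-t_k$, so $\sigma\le1$. Their positive and negative parts both have mean $(1-t_k)\sqrt{t_k/L}$, so $\eta_k\le\sqrt{t_k/L}$. Appendix~\ref{app:moment} deduces from this that
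\begin{equation}\label{eq:mom}
\Psi_q\le2L^2T^\Delta G^q .
\end{equation}
Substituting these estimates in \eqref{eq:convJ} gives \eqref{eq:bcl}.
\end{IEEEproof}

\begin{corollary}\label{cor:limit}
Given $L,\mu,\pi,J$ and $\xi>0$, one can choose $T,t,n$ such that
\begin{align*}
\pLP&\ge\sum_{k<l}\mu_k\pi_l+\sum_k\mu_k\pi_k-\xi,\\
\bar p_J&\le\sum_{k<l}\mu_k\pi_l+J\max_k\mu_k\pi_k+\xi .
\end{align*}
\end{corollary}
\begin{IEEEproof}
Take $\Delta=0$, so that $G=\max_k\mu_k\pi_k$ and $\sum_{k>l}\theta_{kl}\le1/T$. Choose $T$ and $q$ large, then $t$ small, and finally $n$ large.
\end{IEEEproof}

\begin{example}\label{ex:delta}
Take $L=2$, $J=1$, $\mu=(1-\delta,\delta)$ and $\pi=(\delta,1-\delta)$, where $0<\delta<1$. By Corollary~\ref{cor:limit}, no point of DP certifies an excess distortion probability above $\delta^2+\xi$. Theorem~\ref{thm:converse} certifies $\OPT(\SC)\ge\delta-\xi$.
\end{example}

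\section{The Worst-Case Gap under Excess Distortion}\label{sec:gap}
Throughout this section the loss is excess distortion and $\pLP>0$. We construct a code and then use it to build a feasible point of \eqref{eq:D}.

\subsection{A greedy code}\label{sec:greedy}
The code is built in two passes, with ties broken arbitrarily.

\emph{Source pass.} Put ${\cal R}_1=\Ss$. At step $i$, choose $\sh_i$ to maximize $P({\cal R}_i\cap{\cal B}(\sh))$, and call the maximum $\beta_i$. Stop if $\beta_i=0$. Otherwise put ${\cal S}_i={\cal R}_i\cap{\cal B}(\sh_i)$ and ${\cal R}_{i+1}={\cal R}_i\setminus{\cal S}_i$. This gives disjoint cells ${\cal S}_1,\dots,{\cal S}_m$ with probabilities $\beta_1\ge\dots\ge\beta_m>0$, where $1\le m\le\min\{|\Ss|,|\Sh|\}$. Every $s$ outside the cells has $P(s)u(s,\sh)=0$ for all $\sh$. A constant decoder shows that
\begin{equation}\label{eq:beta1}
\beta_1\le p_1\le\pLP .
\end{equation}

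\emph{Channel pass.} Put $H_0\equiv0$ on $\Ys\times[J]$. For $i=1,\dots,m$, choose $(x_i,j_i)$ to maximize
\begin{equation}\label{eq:gain}
\sum_y\big(\beta_iP(y|x)-H_{i-1}(y,j)\big)_+
\end{equation}
over $(x,j)$, and call the maximum $\gamma_i$. Then set
\[
H_i(y,j)=\max\{H_{i-1}(y,j),\,\beta_iP(y|x_i)\I\{j=j_i\}\}.
\]

The encoder sends $(x_i,j_i)$ on ${\cal S}_i$ and is arbitrary outside the cells. On seeing $(y,j)$, the decoder outputs $\sh_i$ for an index $i$ that maximizes $\beta_iP(y|x_i)\I\{j=j_i\}$. Let $h_J$ be the success probability of this code, and put
\[
h=\sum_{y,j}H_m(y,j)=\sum_i\gamma_i .
\]
The code succeeds whenever the decoded index is the true cell, and this event has probability $h$. Hence $h\le h_J\le p_J$. Both passes take a number of arithmetic operations that is polynomial in $J$ and the alphabet sizes.

\begin{theorem}[Greedy codes approach the LP bound]\label{thm:greedy}
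For every instance in ${\cal I}(M)$, every real $K>1$ and all positive integers $L$ and $J$,
\begin{equation}\label{eq:greedy}
h_J\ge\frac{1-MK^{-L}}{K+L/J}\;\pLP .
\end{equation}
\end{theorem}
\begin{IEEEproof}
Put $H(y)=J^{-1}\sum_jH_m(y,j)$, so that $\sum_yH(y)=h/J$, and define
\[
e_i=\max_x\sum_y\big(P(y|x)-H(y)/\beta_i\big)_+ .
\]
Then $1\ge e_1\ge\dots\ge e_m\ge0$. Use the convexity of $(\cdot)_+$ in the average over $j$, then $H_m\ge H_{i-1}$, and then the maximality of $\gamma_i$. This gives $\beta_ie_i\le\gamma_i$, and so
\begin{equation}\label{eq:sumgain}
\sum_i\beta_ie_i\le h .
\end{equation}

Let the \emph{level} $k(i)$ of cell $i$ be the largest $k\in\{0,\dots,L\}$ with $e_i\le K^{-k}$. For each level $k\ge1$ that occurs, let $i_k$ be its first cell and put $w_k=H/\beta_{i_k}$. Put $w_0=0$. For every level $k$ that occurs,
\begin{equation}\label{eq:resid}
\max_x\sum_y\big(P(y|x)-w_k(y)\big)_+\le K^{-k}.
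\end{equation}
For $s\in{\cal S}_i$, take the dual variables
\begin{align*}
a(s,x,y)&=P(s)\big(P(y|x)-w_{k(i)}(y)\big)_+,\\
b(s,\sh,y)&=P(s)u(s,\sh)\,w_{k(i)}(y).
\end{align*}
Take $a=b=0$ outside the cells. Since $u\in\{0,1\}$, constraint \eqref{eq:D} holds. We now bound the cost of this point.

All cells of level $k$ lie in ${\cal R}_{i_k}$. By the greedy rule, their union meets each ${\cal B}(\sh)$ in probability at most $\beta_{i_k}$. Summing over the levels $k\ge1$ that occur,
\[
B(b)\le\sum_k\beta_{i_k}\sum_yw_k(y)\le Lh/J .
\]
If $k(i)<L$, then $K^{-k(i)}<Ke_i$ by the maximality of $k(i)$. By \eqref{eq:resid} and \eqref{eq:sumgain}, the cells of level below $L$ contribute at most $Kh$ to $A(a)$. For the cells of level $L$, if there are any, we distinguish the two ways in which \eqref{eq:size} can hold.

\emph{Case 1:} $\min\{|\Ss|,|\Sh|,1/\pLP\}\le M$. By \eqref{eq:beta1}, we have $\sum_i\beta_i\le\min\{1,m\pLP\}\le M\pLP$. By \eqref{eq:resid}, level $L$ contributes at most $MK^{-L}\pLP$ to $A(a)$.

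\emph{Case 2:} $\min\{|\Xs|,|\Ys|\}\le M$. Put
\[
w'(y)=\max_x\big(P(y|x)-w_L(y)\big)_+ .
\]
By \eqref{eq:resid}, $\sum_yw'(y)$ is at most $|\Xs|K^{-L}$ and also at most $|\Ys|K^{-L}$. On the cells of level $L$, replace $a$ by zero and add $P(s)u(s,\sh)w'(y)$ to $b$. Constraint \eqref{eq:D} still holds, and $B(b)$ grows by at most $\beta_1\sum_yw'(y)\le MK^{-L}\pLP$.

In both cases, Lemma~\ref{lem:dual} yields
\[
\pLP\le(K+L/J)\,h+MK^{-L}\pLP .
\]
Since $h\le h_J$, this proves \eqref{eq:greedy}.
\end{IEEEproof}

\subsection{The exact gap}
The converse of Section~\ref{sec:converse} and the greedy code match in the worst case.

\begin{theorem}[Largest possible improvement on LP]\label{thm:main}
Consider the excess distortion criterion on finite alphabets, and let $\lambda=(\ln M)/J$. As $\lambda\to\infty$, uniformly over the integers $J\ge1$, each of
\[
\sup_{{\cal I}(M)}\frac{\pLP}{\bar p_J},\qquad
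\sup_{{\cal I}(M)}\frac{\pLP}{p_J},\qquad
\sup_{{\cal I}(M)}\frac{\pLP}{h_J}
\]
equals $(1+o(1))\lambda/\ln\lambda$. This remains true if the suprema are restricted to instances with $\pLP\ge1/M$. For $J=1$, it also remains true if they are restricted to instances with $|\Xs|=|\Sh|\le M$.
\end{theorem}
\begin{IEEEproof}
Since $h_J\le p_J\le\bar p_J$, it is enough to bound the third supremum from above and the first from below.

\emph{Upper bound.} In Theorem~\ref{thm:greedy}, take $K=\lambda/\ln^2\lambda$ and $L=1+\lceil\ln M/\ln K\rceil$. Then $MK^{-L}\le1/K=o(1)$, and
\[
K+\frac LJ\le K+2+\frac\lambda{\ln K}=(1+o(1))\frac\lambda{\ln\lambda}.
\]

\emph{Weights for the lower bounds.} Given $L$ and $\rho\ge2$, consider the layered instance with
\[
\mu_k=\frac{\rho^{k-L}}{D},\qquad\pi_l=\frac{\rho^{1-l}}{D},\qquad D=\sum_{i=0}^{L-1}\rho^{-i}\le2 .
\]
With $\theta=\rho^{1-L}/D^2$, we have $\mu_k\pi_l=\theta\rho^{k-l}$. Therefore
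\begin{equation}\label{eq:weights}
\mu_k\pi_k=\theta\ \ \forall k,\qquad\sum_{k<l}\mu_k\pi_l\le\frac{L\theta}{\rho-1}.
\end{equation}

\emph{Lower bound with $\pLP\ge1/M$.} Take $\rho=\lambda$ and $L=\lfloor\ln M/\ln\lambda\rfloor$, so that $L/J=(1+o(1))\lambda/\ln\lambda$. Apply Corollary~\ref{cor:limit} with $\xi=\theta/\lambda$. By \eqref{eq:weights},
\begin{align*}
\pLP&\ge(L-1/\lambda)\,\theta,\\
\bar p_J&\le\Big(\frac L{\lambda-1}+J+\frac1\lambda\Big)\theta=(1+o(1))J\theta .
\end{align*}
Since $\rho^L\le M$, we have $\theta\ge\lambda/(4M)$, and so $\pLP\ge1/M$ for large $\lambda$. The ratio $\pLP/\bar p_J$ is at least $(1-o(1))L/J$, as required.

\emph{Lower bound with $J=1$ and $|\Xs|=|\Sh|\le M$.} Here the size of $n$ must be controlled. Let $L\to\infty$ and take
\begin{gather*}
\rho=L\ln L,\qquad T=L\ln^2L,\qquad t=e^{-L},\\
n=\lceil L/t_L\rceil,\qquad\Delta=\lceil2\ln L\rceil,\qquad q=2\lceil\ln^3L\rceil .
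\end{gather*}
As $q\ln q=o(L)$, the condition $2Ltq^q\le1$ holds for large $L$. We have $\theta_{kl}=\theta(\ln L)^{l-k}$, and $(\ln L)^{-\Delta}\le L^{-2}$ once $\ln L\ge e$. Consequently,
\[
G\le\frac\theta{1-1/\ln L},\qquad
\sum_{k>l+\Delta}\theta_{kl}\le\frac{\theta}{L(\ln L-1)}.
\]
Moreover, $\ln(2L^2T^\Delta)=O(\ln^2L)=o(q)$ and $Lt\to0$. By \eqref{eq:weights}, $\sum_{k<l}\mu_k\pi_l=o(\theta)$. Thus \eqref{eq:bcl} gives $\bar p_1\le(1+o(1))\theta$. Since $nt_L\ge L$, the bound \eqref{eq:lpl} gives $\pLP\ge(1-o(1))L\theta$. Finally,
\[
\ln n=\ln L+L+(L-1)\ln T+o(1)=(1+o(1))L\ln L .
\]
The largest $L$ for which $n\le M$ is therefore $(1+o(1))\ln M/\ln\ln M$. This completes the proof.
\end{IEEEproof}

\begin{remark}[Exactness on the extremal instances]
On the instances used for the lower bounds, the two halves of the proof together give $\bar p_J/h_J\to1$. There the bilinear converse and the greedy code are both asymptotically exact, while the LP bound is too large by an unbounded factor.
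\end{remark}

\subsection{The gap measured in bits}
\begin{corollary}\label{cor:bits}
Consider the excess distortion criterion, and let $\delta\in(0,1)$.
\begin{enumerate}
\item Every instance in ${\cal I}(M)$ has $h_J\ge(1-\delta)\pLP$ whenever
\[
J\ge\frac3\delta\Big\lceil\frac{\ln(3M/\delta)}{\ln(1+\delta/3)}\Big\rceil .
\]
\item For fixed $\delta$ and $M\to\infty$, the least $J$ such that $p_J\ge(1-\delta)\pLP$ throughout ${\cal I}(M)$ satisfies $\log_2J=\log_2\ln M+O(1)$.
\item For every instance, a link of $O(\log(2/\delta))$ bits suffices for an excess distortion probability of at most $\OPT(\LP)+\delta$. The implied constant is absolute.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
For 1), take $K=1+\delta/3$ and $L=\lceil\ln(3M/\delta)/\ln K\rceil$ in \eqref{eq:greedy}. The fraction there is at least $(1-\delta/3)/(1+2\delta/3)\ge1-\delta$.

The upper bound in 2) follows from 1). By Theorem~\ref{thm:main}, there is a constant $\lambda_0(\delta)$ such that some instance in ${\cal I}(M)$ has $p_J<(1-\delta)\pLP$ whenever $J\le(\ln M)/\lambda_0(\delta)$. This gives the lower bound.

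In 3), there is nothing to prove if $\pLP\le\delta$. Otherwise the instance lies in ${\cal I}(1/\delta)$, and 1) applies.
\end{IEEEproof}

\subsection{Singular channels}
The channel \eqref{eq:channel} has many likelihood values at a given output, and some such feature is needed for a large gap. Call a channel \emph{singular} if $P(y|x)\in\{0,\omega(y)\}$ for some function $\omega$. Memoryless erasure channels are singular at every blocklength.

\begin{proposition}
Under excess distortion, a singular channel and any source satisfy $h_1\ge\pLP/2$.
\end{proposition}
\begin{IEEEproof}
Run the greedy construction with $J=1$. Let $i(y)$ be the first $i$ with $P(y|x_i)>0$, and let $i(y)=\infty$ if there is none. Since the $\beta_i$ are nonincreasing, $H_i(y,1)$ equals $\beta_{i(y)}\omega(y)$ for $i\ge i(y)$ and vanishes for $i<i(y)$. Hence
\[
\gamma_i=\beta_i\max_x\sum_{y:\,i(y)\ge i}P(y|x).
\]
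For $s\in{\cal S}_i$, take
\begin{align*}
a(s,x,y)&=P(s)P(y|x)\,\I\{i(y)\ge i\},\\
b(s,\sh,y)&=P(s)u(s,\sh)\,\omega(y)\,\I\{i(y)<i\},
\end{align*}
and take $a=b=0$ outside the cells. Then \eqref{eq:D} holds and $A(a)=\sum_i\gamma_i=h$. If $i(y)<\infty$, the cells with $i>i(y)$ lie in ${\cal R}_{i(y)}$, so
\[
\sum_sb(s,\sh,y)\le\beta_{i(y)}\omega(y)=H_m(y,1).
\]
If $i(y)=\infty$, this sum is zero. Thus $B(b)\le h$, and Lemma~\ref{lem:dual} gives $\pLP\le2h$.
\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}
Adding a bilinear term to the dual constraint gives a converse that contains the LP converse of~\cite{JK} for every loss function on finite alphabets. Under excess distortion, its worst-case gain in success probability is $(1+o(1))\ln M/\ln\ln M$, and a greedy code shows that no converse gains more.

These are worst-case statements. Our extremal instances use a mixture of memoryless sources and a nonseparable distortion measure, and their alphabets $\Ss$ and $\Ys$ are exponentially large in $n$. We have not shown that the bilinear term gives a strict improvement for a stationary memoryless pair with a separable distortion measure.

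\appendices
\section{Proof of \eqref{eq:lpl}}\label{app:lp}
We may assume that $nt_L\ge1$, since otherwise the right side of \eqref{eq:lpl} is negative. Let $Q_{X|S}$ and $Q_{\widehat S|Y}$ be uniform on $[n]$. For $s=(k,v)$ and $y$, put
\[
{\cal U}=\{x:y_{lx}=1\mbox{ for some }l\ge k\},\quad{\cal V}=\{\sh:v_{\sh}=1\}.
\]
Couple the events $\{x\in{\cal U}\}$ and $\{\sh\in{\cal V}\}$ so that one contains the other. Given their indicators, draw $x$ and $\sh$ independently and uniformly from the indicated sets or their complements. This defines a feasible $W$, and for $x\in{\cal U}$,
\[
\sum_{\sh\in{\cal V}}W(s,x,y,\sh)=\frac1n\min\{1,|{\cal V}|/|{\cal U}|\}.
\]
If the channel places its pulse in a row $l\ge k$, then its input belongs to ${\cal U}$. The objective of LP is therefore at least
\begin{equation}\label{eq:obj}
\sum_{k\le l}\mu_k\pi_l\,\E\big[\min\{1,|{\cal V}|/|{\cal U}|\}\bigm|k,l\big],
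\end{equation}
where the channel input is uniform.

Put $\nu=nt_k\ge1$. Then
\begin{align*}
\min\Big\{1,\frac{|{\cal V}|}{|{\cal U}|}\Big\}
&\ge\min\Big\{1,\frac{|{\cal V}|}\nu\Big\}\min\Big\{1,\frac\nu{|{\cal U}|}\Big\}\\
&\ge1-\frac{(\nu-|{\cal V}|)_++(|{\cal U}|-\nu)_+}\nu .
\end{align*}
The variable $|{\cal V}|$ is binomial with mean $\nu$, so $\E(\nu-|{\cal V}|)_+\le\sqrt\nu$. Also $|{\cal U}|\le1+N+N'$, where $N$ counts the ones in row $k$ and $N'$ counts those in later rows, both before the pulse is placed. Here $N$ is binomial with mean $\nu$, and $\E N'\le\nu/(T-1)$. Hence
\[
\E(|{\cal U}|-\nu)_+\le1+\sqrt\nu+\frac{\nu}{T-1}.
\]
Each expectation in \eqref{eq:obj} is thus at least $1-1/(T-1)-3/\sqrt\nu$. Since $\nu\ge nt_L$, \eqref{eq:lpl} follows.

\section{Proof of \eqref{eq:mom}}\label{app:moment}
Let $c\in{\cal C}$. The sum in \eqref{eq:Psi} is $Z=\sum_lZ_l$, where
\begin{align*}
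Z_l&=\sum_x\alpha_l(x)(Y_{lx}-t_l),\\
\alpha_l(x)&=\sum_{k:\,l\le k\le l+\Delta}\sqrt{L/t_k}\;\theta_{kl}\,c(k,x).
\end{align*}
Under $\bar P_Y$, the $Z_l$ are independent and have mean zero. Since $\eta_k\le\sqrt{t_k/L}$,
\begin{equation}\label{eq:subset}
\Big|\sum_{x\in{\cal A}}\alpha_l(x)\Big|\le G\qquad\forall{\cal A}\subseteq\Xs .
\end{equation}
Taking ${\cal A}=\{x:Y_{lx}=1\}$, we can write
\[
Z_l=(1-t_l)\sum_{x\in{\cal A}}\alpha_l(x)-t_l\sum_{x\notin{\cal A}}\alpha_l(x).
\]
Hence $|Z_l|\le G$.

We need two bounds on $V=\sum_l\bar\E Z_l^2\le\sum_lt_l\|\alpha_l\|_2^2$. By \eqref{eq:subset}, the positive and negative parts of $\alpha_l$ each have sum at most $G$. So $\|\alpha_l\|_2^2\le2G^2$, and
\begin{equation}\label{eq:V1}
V\le2LtG^2\le q^{-q}G^2 .
\end{equation}
Next, $t_k\ge t_lT^{-\Delta}$ for $k\le l+\Delta$. The triangle inequality gives $\|\alpha_l\|_2\le\sqrt{LT^\Delta/t_l}\;G\|c\|_2$, and therefore
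\begin{equation}\label{eq:V2}
V\le L^2T^\Delta G^2\|c\|_2^2 .
\end{equation}

Since $q$ is even,
\[
\bar\E|Z|^q=\sum_{l_1,\dots,l_q}\bar\E[Z_{l_1}\cdots Z_{l_q}].
\]
Group the terms by the partition of $[q]$ that records which indices are equal. A partition with a singleton block contributes zero. For $i\ge2$ we have $\sum_l\bar\E|Z_l|^i\le G^{i-2}V$. Hence a partition into $j$ blocks, each of size at least two, contributes at most $G^{q-2j}V^j$. One partition has $j=1$, and there are at most $q^q$ others. By \eqref{eq:V1},
\[
\bar\E|Z|^q\le G^{q-2}V\big(1+q^qV/G^2\big)\le2G^{q-2}V .
\]
Together with \eqref{eq:V2}, this gives $\bar\E|Z|^q\le2L^2T^\Delta G^q\|c\|_2^2$, which is \eqref{eq:mom}.

\end{document}
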